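# EXACT CONDITIONS FOR THE STRONG AND COMPLETE CONSISTENCY OF LOCALLY TUNED NEAREST NEIGHBOR REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

We study the $k$–nearest neighbor regression estimate when $k$ may be picked from a given set in any way, separately for each query point and after the data have been seen. For the largest $L_1$ error so obtained, we find necessary and sufficient conditions on the law of the response for convergence in probability, almost sure convergence, complete convergence and exponential convergence. Nothing is assumed about the distribution of the regressor.

*Key words and phrases.* Regression function, nearest neighbor estimate, local adaptation, strong universal consistency, complete convergence, maximal inequality.

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. pairs in $\mathbb R^d\times\mathbb R$ with $\mathbf E|Y|<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E(Y\mid X=x)$. The $k$–nearest neighbor estimate of $m(x)$ averages the responses at those $k$ of the points $X_1,\dots,X_n$ that lie closest to $x$. Stone (1977) proved that its $L_1(\mu)$ error tends to zero in probability, for every such distribution, when $k\to\infty$ and $k/n\to0$. The following later results are closest to ours.

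1. For $|Y|\le M$, Devroye, Györfi, Krzyżak and Lugosi (1994) proved that, under Stone's conditions, the error exceeds $\varepsilon$ with probability at most $\exp[-n\varepsilon^2/(8M^2\gamma_d^2)]$ for large $n$. Here $\gamma_d$ is the number of cones of angle $\pi/6$ needed to cover $\mathbb R^d$. Weak, strong and complete consistency are therefore equivalent for bounded responses. The case in which $X$ has a density goes back to Devroye and Györfi (1985) and Zhao (1987).

2. For integrable $Y$, the same paper gives almost sure convergence if also $k/\log n\to\infty$. See Györfi, Kohler, Krzyżak and Walk (2002) for the $L_2$ version, and Walk (2008, 2010) for strong laws along regular sequences $k$. Metric spaces are treated by Kumari and Pestov (2024) for classification, and by Györfi, Pestov, Walk and Weiss (2026) for the mean squared error.

3. A data-dependent $k$ that is common to all query points is considered by Li (1984) and by Devroye, Györfi and Lugosi (1996, Chapter 26).

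4. Rules in which $k$ varies with the query point are studied by Kpotufe (2011), Balsubramani, Dasgupta, Freund and Moran (2019) and Zhao and Lai (2019). Each of these papers analyzes a particular method of selecting $k$.

We treat all methods of selection at once, by placing a maximum over $k$ *inside* the integral that defines the error.

Distance ties are broken by the randomization of Devroye, Györfi, Krzyżak and Lugosi (1994). Let $Z,Z_1,Z_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of everything else. Put $U=(X,Z)$ and $U_i=(X_i,Z_i)$, and let $\nu$ be the law of $U$ on $\mathcal U=\mathbb R^d\times[0,1]$. For $u=(x,z)$ and $u'=(x',z')$, set
$$\rho(u,u')=(\|x-x'\|,\,|z-z'|),$$
and order these pairs lexicographically. Let $R_{ni}(u)$ be the rank of $\rho(u,U_i)$ among $\rho(u,U_1),\dots,\rho(u,U_n)$. The remaining ties have probability zero and are broken by indices. The estimate is
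$$m_{n,k}(u)=\frac1k\sum_{i:\,R_{ni}(u)\le k}Y_i .$$

Let $\mathcal K_n\subset\{1,\dots,n\}$ be a nonempty, nonrandom set of candidate values, with minimum $a_n$ and maximum $b_n$. Our criterion is
$$J_n^*=\int\Delta_n\,d\nu,\qquad \Delta_n(u)=\max_{k\in\mathcal K_n}|m_{n,k}(u)-m(x)| .$$
This is the largest $L_1$ error of any rule that selects $k\in\mathcal K_n$ as a function of the query and of all the data, responses included. Stone's conditions become
$$a_n\to\infty,\qquad b_n/n\to0. \tag{1}$$

If $k_1<k_2<\cdots$ are the elements of $\mathcal K_n$ and $k_0=0$, we measure the size of $\mathcal K_n$ by
$$L_n=\sum_{s\ge1}\frac{k_s-k_{s-1}}{k_s}.$$
Thus $1\le L_n\le1+\log(b_n/a_n)$, and the upper bound has the right order when $\mathcal K_n$ is an interval.

Assume (1) and fix an integrable law for $Y$. We prove that $J_n^*\to0$ for every joint distribution with this marginal exactly under the following conditions.

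| Mode of convergence | Necessary and sufficient condition |
|---|---|
| exponential (Theorem 1) | $Y$ is bounded |
| almost sure, or in probability (Theorem 2) | $\sup_nL_n<\infty$ or $\mathbf E\lvert Y\rvert\log^+\lvert Y\rvert<\infty$ |
| complete (Theorem 3) | $\sum_n n\,\mathbf P\{\lvert Y\rvert>\varepsilon n/L_n\}<\infty$ for all $\varepsilon>0$ |

Both theorems of Devroye, Györfi, Krzyżak and Lugosi are contained in the case of one-point sets $\mathcal K_n$. Even in that case the exponent is improved, and no logarithmic condition on $k$ is needed. Also, the three usual modes of convergence are universally equivalent precisely for responses of finite variance, not only for bounded ones.

## 2. The equivalence theorem

Let $\tau=\tau_d$ be the kissing number of $\mathbb R^d$, that is, the largest number of unit vectors with pairwise angles at least $\pi/3$.

**THEOREM 1.** *The following four statements are equivalent.*

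(a) *Whenever $|Y|\le M$ and $\varepsilon>0$, we have, for all large $n$,*
$$\mathbf P\{J_n^*>\varepsilon\}\le\exp\left[-n\varepsilon^2/(10M^2\tau_d)\right].$$

(b) *$J_n^*\to0$ almost surely whenever $Y$ is bounded.*

(c) *$J_n^*\to0$ in probability whenever $Y$ is bounded.*

(d) *Condition (1) holds.*

*Moreover, under (1), every integrable law with unbounded support is the law of $Y$ in some pair $(X,Y)$ for which $n^{-1}\log\mathbf P\{J_n^*>1\}\to0$.*

REMARK 1 (The constant). Caps of angular radius $\pi/6$ around a kissing configuration have disjoint interiors, so $2\le\tau_d\le\gamma_d$. Hence $10\tau_d<8\gamma_d^2$ in every dimension. As in the earlier bound, the point from which (a) holds depends on $\varepsilon$, on the distribution and on the sets $\mathcal K_n$. We do not claim that the factor 10 is optimal.

REMARK 2 (Bounded differences). One observation can change $J_n^*$ by an amount of order $L_n/n$. The bounded difference method of the 1994 paper would therefore lose a factor $L_n^2$ in the exponent. We use a covering argument and a union bound over $e^{o(n)}$ events instead.

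REMARK 3 (Discrimination). If $Y\in\{0,1\}$, the conditional error probability of the majority vote exceeds the Bayes error by at most $2J_n^*$, however $k\in\mathcal K_n$ is chosen at each point.

PROOF OF THEOREM 1. The implications (a)⇒(b)⇒(c) are immediate. Assume (c), so that $\mathbf EJ_n^*\to0$ for bounded $Y$. If $Y$ is a random sign independent of $X$, then $\mathbf EJ_n^*\ge\mathbf E\int m_{n,a_n}^2d\nu=1/a_n$. Hence $a_n\to\infty$.

Suppose that $b_n\ge2\delta n$ along a subsequence, where $\delta>0$. Let $X$ take two values, one of them, $x_0$, with probability $\delta$, and let $Y=I_{\{X=x_0\}}$. Along that subsequence $\sup_z m_{n,b_n}(x_0,z)\le1/2+o(1)$ almost surely, while $m(x_0)=1$. This contradiction proves (d).

For the last assertion, we may assume that $Y$ is unbounded above. Let $X$ be independent of $Y$ and uniform on the segment $[0,1]$ of a coordinate axis. Fix $t>2$. Suppose that $X_i\le1/t$ and $Y_i>\mathbf EY+t$ for $i\le a_n$, while $X_i>2/t$ for $a_n<i\le n$. Then $\Delta_n>t$ for $x\in[0,1/t]$, so $J_n^*>1$. This event has probability $(1-2/t)^ne^{o(n)}$, and $t$ is arbitrary.

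It remains to derive (a) from (d). We describe neighborhoods by their mass. Put
$$F(u,w)=\nu\{w':\rho(u,w')\le\rho(u,w)\},\qquad B(u,t)=\{w:F(u,w)\le t\}.$$
For fixed $u=(x,z)$, the variable $|z-Z|$ is continuous and independent of $\|x-X\|$. Thus $F(u,U)$ is the randomized probability integral transform of $\|x-X\|$, and is uniform on $[0,1]$. In particular, $\nu(B(u,t))=t$ for $0\le t\le1$. We call $B(u,t)$ the *ball* with center $u$ and mass $t$. If $x$ is in the support of $\mu$ and $\delta>0$, then
$$B(u,t)\subset\{(x',z'):\|x'-x\|\le\delta\}\quad\text{for all small }t. \tag{2}$$

A family of balls is *separated* if none of them contains the center of another. Put $\kappa=\tau+2$. Lemmas 1 and 3 adapt the classical Besicovitch argument to our ordering. For the role of kissing numbers in that argument, see Aldaz (2018).

**LEMMA 1.** *Every finite family of balls has a separated subfamily that covers all the centers. In a separated family, a point $(y,\zeta)$ belongs to at most $\tau$ balls whose centers $(x,z)$ have $x\ne y$, and to at most two whose centers have $x=y$.*

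PROOF. A ball with center $u$ has the form $\{w:\rho(u,w)\in D\}$, where $D$ is an initial segment of the lexicographic order. Such segments are nested. Go through the balls in decreasing order of $D$, and keep a ball if its center lies in no ball already kept. The kept balls cover all centers. They are separated because $\rho$ is symmetric.

Suppose that two separated balls with centers $u=(x,z)$ and $u'=(x',z')$ contain $w=(y,\zeta)$. Then $\rho(u,u')>\max\{\rho(u,w),\rho(u',w)\}$. If $x,x'\ne y$, the side $xx'$ is a longest side of the triangle $xyx'$, so the angle at $y$ is at least $\pi/3$. If $x=x'=y$, then $z$ and $z'$ lie on opposite sides of $\zeta$. □

The next lemma finds large separated families with centers in an auxiliary sample.

**LEMMA 2.** *Let $\alpha,\eta\in(0,1]$, and let $V_1,\dots,V_r$ be i.i.d. with law $\nu$, where $r\alpha\ge256/\eta^3$. For each measurable $A\subset\mathcal U$, the following holds on an event of probability at least $1/2$. However masses $t_j\in[\alpha,1]$ are assigned to the points $V_j\in A$, some separated subfamily of the balls $B(V_j,t_j)$ has masses summing to at least $\nu(A)-\eta$.*

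PROOF. Put $\theta=\eta/4$, so that $r\alpha\ge4/\theta^3$. Let $G_j(t)$ count the indices $l\ne j$ with $V_l\in B(V_j,t)$. Given $V_j$, this is the counting function of $r-1$ independent uniform variables. Hence $G_j(t)/t$ is a martingale as $t$ decreases. Its mean is $r-1$, and its variance at $t=\alpha$ is at most $r/\alpha$.

Call $V_j$ *crowded* if $G_j(t)>(1+\theta)rt$ for some $t\in[\alpha,1]$. By Doob's inequality this has probability at most $1/(\theta^2r\alpha)\le\theta/4$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ there are at most $\theta r$ crowded points and at least $(\nu(A)-\theta)r$ points in $A$.

On this event, apply Lemma 1 to the balls around the uncrowded points of $A$. Such a ball contains at most $1+(1+\theta)rt_j\le(1+2\theta)rt_j$ of the points. The selected masses therefore sum to at least $(\nu(A)-2\theta)/(1+2\theta)\ge\nu(A)-\eta$. □

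**LEMMA 3.** *For a finite measure $\sigma$ on $\mathcal U$, let $\mathcal M\sigma(u)=\sup_{0<t\le1}\sigma(B(u,t))/t$. Then:*

(i) *$\nu\{\mathcal M\sigma>\lambda\}\le\kappa\,\sigma(\mathcal U)/\lambda$ for all $\lambda>0$;*

(ii) *$\nu\{u:F(u,w)\le t\}\le\kappa t$ for all $w$ and all $t>0$;*

(iii) *for bounded measurable $g$, $\mathbf E\{g(X)\mid U\in B(u,t)\}\to g(x)$ as $t\downarrow0$, for $\nu$-almost all $u=(x,z)$.*

PROOF. Let $A$ be the set of $u$ with $\sigma(B(u,t))>\lambda t$ for some $t\in[\alpha,1]$. By right continuity, rational $t$ suffice, so $A$ is measurable. Lemmas 1 and 2 give a separated family of such balls $B_j$, of masses $t_j$, with
$$\nu(A)-\eta\le\sum_jt_j\le\frac1\lambda\sum_j\sigma(B_j)\le\frac{\kappa\,\sigma(\mathcal U)}\lambda .$$
Letting $\eta,\alpha\downarrow0$ gives (i). A unit mass at $w$ gives (ii). For continuous $g$, (iii) follows from (2). In general, approximate $g$ in $L_1(\mu)$ by bounded continuous functions $g'$, and apply (i) to $d\sigma=|g-g'|\,d\nu$. □

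Part (ii) is a version of Lemma 3 of Devroye, Györfi, Krzyżak and Lugosi (1994). The main step is the following bound for the level sets of $\Delta_n$.

**LEMMA 4.** *Assume (1) and $|Y|\le1$. For $0<\lambda\le2$ and $\delta>0$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbf P\big\{\nu\{\Delta_n>\lambda\}>\delta\big\}\le-\frac\delta\tau\big(1-e^{-\lambda^2/2}\big).$$

PROOF. Take $|m|\le1$ everywhere. Put $\theta=\lambda-\eta$ and $\omega=1-e^{-\theta^2/2}$, where $\eta>0$ is so small that $\eta<\min(\lambda,\delta/3,\omega)$.

*Step 1: good centers.* Choose a finite set $H$ of atoms of $\mu$ such that the other atoms have total mass at most $\eta/2$. For $0<\beta\le1/2$, let $\Omega$ consist of the points $u=(x,z)$ such that

- $x$ belongs to $H$ or is not an atom;
- $B(u,2\beta)$ does not meet $(H\setminus\{x\})\times[0,1]$;
- $|\mathbf E\{Y\mid U\in B(u,t)\}-m(x)|\le\eta$ for $0<t\le2\beta$.

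By (2) and Lemma 3(iii), we can fix $\beta$ so that $\nu(\Omega)\ge1-\eta$.

Consider a finite separated family with centers in $\Omega$ and masses at most $2\beta$. Then $\nu$-almost every point $(y,\zeta)$ lies in at most $\tau$ of its balls. Indeed, if $y\in H$, only centers with $x=y$ contribute, and $2\le\tau$. If $y\notin H$, a center with $x=y$ is possible only for finitely many values of $y$, none of them an atom. In both cases Lemma 1 applies.

Set
$$\alpha=\sqrt{a_n}/n,\qquad r=\lceil n/a_n^{1/4}\rceil,$$
so that $\alpha\to0$, $r\alpha\to\infty$ and $r=o(n)$. Let $O_n$ be the set of $u$ for which $B(u,\alpha)$ contains at least $a_n$ of $U_1,\dots,U_n$. By Lemma 3(ii), $\nu(O_n)\le n\kappa\alpha/a_n\le\eta$ for large $n$. On the event in the lemma, the set
$$A=(\Omega\setminus O_n)\cap\{\Delta_n>\lambda\}$$
thus has measure at least $\delta-2\eta$.

*Step 2: test functions.* For $u=(x,z)\in\Omega$ and an integer $1\le l\le2\beta n$, define three functions of $(w,y)$. All three vanish for $w\notin B(u,l/n)$. On $B(u,l/n)$, put $\psi^0=-\theta^2/2$ and
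$$\psi^\pm(w,y)=\begin{cases}\theta\,[\pm(y-m(x))-\lambda],&w\in B(u,(l-1)/n),\\ 1,&\text{otherwise.}\end{cases}$$
Given that $U$ is in the inner ball, $\pm(Y-m(x))$ has mean at most $\eta$ and ranges over an interval of length 2. By the lemma of Hoeffding (1963), the conditional mean of $e^{\psi^\pm(U,Y)}$ is at most $\exp(\theta\eta-\theta\lambda+\theta^2/2)=1-\omega$. The outer shell has mass $1/n$. So each of the three functions satisfies
$$\mathbf Ee^{\psi(U,Y)}-1\le(3-\omega l)/n. \tag{3}$$

We claim that, for large $n$, every $u\in A$ admits an integer $l\in[\alpha n,2\beta n]$ and one of these functions with
$$\sum_{i=1}^n\psi(U_i,Y_i)\ge-\eta l. \tag{4}$$
Choose $k\in\mathcal K_n$ and a sign such that $\pm(m_{n,k}(u)-m(x))>\lambda$. Let $t$ be the value of $F(u,\cdot)$ at the $k$th neighbor of $u$. Since $u\notin O_n$, we have $t>\alpha$.

If $t\le\beta$, take $l=\lceil nt\rceil$. All data points in the inner ball are among the $k$ neighbors, and all $k$ neighbors lie in $B(u,l/n)$. Since $0\le\theta(2-\lambda)\le1$,
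$$\sum_{i=1}^n\psi^\pm(U_i,Y_i)\ge k\theta\,[\pm(m_{n,k}(u)-m(x))-\lambda]>0 .$$
If $t>\beta$, take $l=\lfloor\beta n\rfloor$. Then $B(u,l/n)$ contains fewer than $b_n$ data points, so $\sum_i\psi^0(U_i,Y_i)\ge-2b_n\ge-\eta l$. This proves the claim.

*Step 3: the union bound.* Draw $V_1,\dots,V_r$ from $\nu$, independently of each other and of the data. A *configuration* consists of a set $S\subset\{j:V_j\in\Omega\}$ and, for each $j\in S$, an integer $1\le l_j\le2\beta n$ and one of the three functions $\psi_j$ attached to $(V_j,l_j)$. We require that the balls $B(V_j,l_j/n)$ be separated and that
$$l_S:=\sum_{j\in S}l_j\ge n(\delta-3\eta).$$
By Step 1, $l_S\le\tau n$. The number of configurations is therefore at most
$$3^r\binom{\tau n+r}{r}=e^{o(n)}.$$

Put $\Psi=\sum_{j\in S}\psi_j$, and say that the configuration *occurs* if $\sum_{i\le n}\Psi(U_i,Y_i)\ge-\eta l_S$. Apply Lemma 2 conditionally on the data. Together with (4), it gives, for large $n$,
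$$\mathbf P\big\{\nu\{\Delta_n>\lambda\}>\delta\big\}\le2\,\mathbf P\{\text{some configuration occurs}\}.$$

Now condition on the $V_j$, and fix a configuration. Almost everywhere, at most $\tau$ of the $\psi_j$ are nonzero. Convexity then gives
$$e^{\Psi/\tau}\le1+\frac1\tau\sum_{j\in S}(e^{\psi_j}-1).$$
By (3), $\mathbf Ee^{\Psi(U,Y)/\tau}\le\exp[(3r-\omega l_S)/(\tau n)]$. By Markov's inequality, the configuration occurs with probability at most
$$\exp\Big[\frac{3r-(\omega-\eta)l_S}\tau\Big]\le\exp\Big[-\frac{n(\omega-\eta)(\delta-3\eta)}\tau+o(n)\Big].$$
Sum over the configurations and let $\eta\downarrow0$. □

To finish the proof of Theorem 1, we may take $M=1$ and $\varepsilon<2$. Put $s=\varepsilon/3.1$ and $\delta(\lambda)=s^2(1+2/\lambda^2)$. Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, we have $\delta(\lambda)(1-e^{-\lambda^2/2})\ge s^2$. Also,
$$\int_0^2\min(1,\delta(\lambda))\,d\lambda\le\sqrt2s+\int_{\sqrt2s}^2\delta(\lambda)\,d\lambda=2\sqrt2s+s^2(1-\sqrt2s)\le3.01s .$$
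Choose $N$ with $3.01s+2/N<\varepsilon$, and put $\lambda_j=2j/N$. If $\nu\{\Delta_n>\lambda_j\}\le\delta(\lambda_j)$ for $j=1,\dots,N$, then, by monotonicity,
$$J_n^*=\int_0^2\nu\{\Delta_n>\lambda\}\,d\lambda\le2/N+3.01s<\varepsilon .$$
Lemma 4, applied at these $N$ levels, yields
$$\limsup_{n\to\infty}\frac1n\log\mathbf P\{J_n^*>\varepsilon\}\le-\frac{s^2}\tau<-\frac{\varepsilon^2}{10\tau}.$$
This proves (a). □

## 3. Strong universal consistency

For unbounded responses there is a dichotomy. A first moment is enough when $L_n$ is bounded. When $L_n$ is unbounded, however slowly it grows, the right class is $L\log L$.

**THEOREM 2.** *Assume (1), and let $Q$ be a law on $\mathbb R$ with finite mean. The following statements are equivalent.*

(a) *$J_n^*\to0$ almost surely for every pair $(X,Y)$ in which $Y$ has law $Q$.*

(b) *$J_n^*\to0$ in probability for every such pair.*

(c) *$\sup_nL_n<\infty$ or $\int|y|\log^+|y|\,Q(dy)<\infty$.*

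*If (c) fails, there is such a pair, with $X$ uniform on a segment, and there are nonrandom functions $k_n(x)\in\mathcal K_n$ for which the $L_1$ error tends to infinity almost surely along a subsequence.*

We want to compare nearest neighbor averages with the maximal function of Lemma 3. The obstacle is that a data point may have a small rank and yet be far away in terms of mass. Say that $U_i$ is *remote from $u$* if
$$F(u,U_i)>8R_{ni}(u)/n,$$
and put
$$h_{ni}=\nu\{u:U_i\text{ is remote from }u\}.$$
These quantities do not involve $k$. We control them by deleting one point at a time, as in Efron and Stein (1981). Walk (2008, 2010) also combines variance bounds of this kind with truncation to obtain strong laws in regression.

**LEMMA 5.** *Let $f\ge0$ be measurable with $\mathbf Ef(Y)<\infty$, and put $T_n(f)=\sum_{i\le n}f(Y_i)h_{ni}$. For $q\ge2$ there is a constant $C$, depending only on $q$ and $d$, such that:*

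(i) *$\mathbf E\{h_{ni}^q\mid U_i,Y_i\}\le Cn^{-q}$ for $n\ge2$;*

(ii) *for all integers $N\ge1$ and all $s>0$,*
$$\mathbf P\Big\{\max_{2N\le n<4N}T_n(f)>32\kappa\,\mathbf Ef(Y)+s\Big\}\le\frac{C\,\mathbf Ef(Y)^q}{s^qN^{q/2}};$$

(iii) *$\limsup_nT_n(f)\le32\kappa\,\mathbf Ef(Y)$ almost surely.*

PROOF. The constant $C$ may change from line to line. The uniformity of $F(u,U)$ and Lemma 3(ii) give, for $\theta>0$,
$$\int e^{-\theta F(u,w)}\nu(dw)\le\frac1\theta,\qquad\int e^{-\theta F(u,w)}\nu(du)\le\frac\kappa\theta. \tag{5}$$

We treat even indices $i$. The odd ones are handled by exchanging the parities. Call the $N$ points $U_1,U_3,\dots,U_{2N-1}$ the *screen*. Let $\chi(u,w)$ indicate that fewer than $NF(u,w)/2$ screen points $w'$ satisfy $F(u,w')<F(u,w)$, and put
$$h(w)=\int\chi(u,w)\,\nu(du).$$
Let $2N\le n<4N$, and let $i\le n$ be even. If $U_i$ is remote from $u$, then $R_{ni}(u)<NF(u,U_i)/2$, and so $\chi(u,U_i)=1$. Hence $h_{ni}\le h(U_i)$.

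Define $\chi_l$ like $\chi$, with the same threshold, but with the $l$th screen point deleted. Writing $F=F(u,w)$, Chernoff's bound gives
$$\mathbf E\chi\le2^{NF/2}(1-F/2)^N\le e^{-NF/8},\qquad\mathbf E\chi_l\le2^{NF/2}(1-F/2)^{N-1}\le2e^{-NF/8}.$$
By (5) and Minkowski's inequality, for every $w$,
$$\mathbf Eh(w)\le8\kappa/N,\qquad\|h(w)\|_q\le8q\kappa/N. \tag{6}$$
The screen is independent of $(U_i,Y_i)$, so (i) follows with $N=\lfloor n/2\rfloor$.

For (ii), assume $\|f(Y)\|_q<\infty$. Throughout the range $2N\le n<4N$, the even terms of $T_n(f)$ sum to at most
$$S=\sum_{i\le4N,\ i\text{ even}}f(Y_i)h(U_i),$$
and $\mathbf ES\le16\kappa\,\mathbf Ef(Y)$. Let $g(w)=\mathbf E\{f(Y)\mid U=w\}$. The conditional mean of $S$ given the screen is $\Phi=2N\int gh\,d\nu$. Let $\Phi_l$ be the same expression with $\chi_l$ in place of $\chi$.

Suppose that the $l$th screen point equals $w'$. Then
$$0\le\chi_l(u,w)-\chi(u,w)\le\chi_l(u,w)\,I_{\{F(u,w')<F(u,w)\}},$$
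and $\chi_l$ is independent of that point. By Minkowski's inequality, the conditional $L_q$ norm of $\Phi_l-\Phi$ is at most $4N\int G(w',w)g(w)\,\nu(dw)$, where
$$G(w',w)=\int\exp\Big[-\frac N{16q}\big(F(u,w')+F(u,w)\big)\Big]\nu(du).$$
The kernel $G$ is symmetric, and $\int G(w',w)\,\nu(dw)\le\kappa(16q/N)^2$ by (5). By Jensen's inequality, its norm as an operator on $L_q(\nu)$ obeys the same bound. Therefore
$$\|\Phi_l-\Phi\|_q\le C\|f(Y)\|_q/N .$$

Reveal the screen points one at a time, and then the pairs with even indices. This writes $S-\mathbf ES$ as a sum of $3N$ martingale differences $d_j$. Since $\Phi_l$ does not depend on the $l$th screen point, the difference at that point has $L_q$ norm at most $2\|\Phi_l-\Phi\|_q$. The difference at an even index $i$ has norm at most $2\|f(Y_i)h(U_i)\|_q$, which is at most $C\|f(Y)\|_q/N$ by (6). The inequality of Burkholder (1973), in the form $\|\sum d_j\|_q^2\le C\sum\|d_j\|_q^2$, now gives
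$$\|S-\mathbf ES\|_q\le C\|f(Y)\|_q/\sqrt N .$$
Markov's inequality, applied to both parities, proves (ii).

For (iii), apply (ii) with $q=2$ and $N=2^j$ to the function $fI_{\{f\le N\}}$. We have
$$\sum_j2^{-j}\,\mathbf E\big[f(Y)^2I_{\{f(Y)\le2^j\}}\big]\le2\,\mathbf Ef(Y),\qquad\sum_j\mathbf P\Big\{\max_{i\le2^{j+2}}f(Y_i)>2^j\Big\}\le8\,\mathbf Ef(Y).$$
The Borel–Cantelli lemma completes the proof. □

For $y\in\mathbb R^n$, define the random seminorm
$$A_n(y)=\int\max_{k\in\mathcal K_n}\Big|\frac1k\sum_{i:\,R_{ni}(u)\le k}y_i\Big|\,\nu(du).$$
Let $c_{ni}$ be its value at the $i$th unit vector, so that $A_n(y)\le\sum_ic_{ni}|y_i|$. The next lemma holds for every sample and does not use (1).

**LEMMA 6.** *We have*
$$\sum_{i=1}^nc_{ni}=L_n,\qquad c_{ni}\le\frac{8\kappa L_n}n+h_{ni}. \tag{7}$$
*Moreover, if all $y_i\ge0$ and $\eta>0$, then*
$$A_n(y)\le\eta+\frac{16\kappa}n\sum_{i=1}^ny_i\log^+\frac{2y_i}\eta+\sum_{i=1}^ny_ih_{ni}. \tag{8}$$

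PROOF. Let $v_j=\max\{1/k:k\in\mathcal K_n,\ k\ge j\}$, with $v_j=0$ for $j>b_n$. Then $c_{ni}=\int v_{R_{ni}(u)}\,\nu(du)$ and $\sum_jv_j=L_n$. This gives the identity in (7). The points $u$ from which $U_i$ is remote contribute at most $h_{ni}$ to $c_{ni}$. For the other $u$,
$$v_{R_{ni}(u)}\le\sum_k(v_k-v_{k+1})\,I_{\{F(u,U_i)\le8k/n\}} .$$
By Lemma 3(ii), the right-hand side has integral at most $8\kappa L_n/n$.

For (8), the remote points contribute at most $\sum_iy_ih_{ni}$ to $A_n(y)$. Let $D(u)$ be the maximum of the averages when the remote terms are replaced by zero. Fix $\lambda>0$, and let $\sigma$ put mass $y_i$ at $U_i$ for each $i$ with $y_i>\lambda/2$.

A point of rank at most $k$ that is not remote lies in $B(u,t)$, where $t=\min(1,8k/n)$. Since $1/k\le8/(nt)$, we get $D\le\lambda/2+(8/n)\mathcal M\sigma$. By Lemma 3(i),
$$\nu\{D>\lambda\}\le\frac{16\kappa}{n\lambda}\sum_{i=1}^ny_iI_{\{y_i>\lambda/2\}}. \tag{9}$$
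Integrate this over $\lambda>\eta$, as in Wiener (1939). □

PROOF OF THEOREM 2. Assume (c). For $M>0$, put $f(y)=|y|I_{\{|y|>M\}}$, and let $J_{n,M}^*$ be the error for the response $YI_{\{|Y|\le M\}}$. We write $A_n(f)$ for $A_n(f(Y_1),\dots,f(Y_n))$. Then
$$J_n^*\le J_{n,M}^*+A_n(f)+\mathbf Ef(Y). \tag{10}$$
The first term tends to zero almost surely by Theorem 1. By Lemma 5(iii), Lemma 6 and the strong law of large numbers, almost surely
$$\limsup_nA_n(f)\le\big(8\kappa\sup_nL_n+32\kappa\big)\mathbf Ef(Y)$$
in the first case of (c), and
$$\limsup_nA_n(f)\le\eta+16\kappa\,\mathbf E\big[f(Y)\log^+(2f(Y)/\eta)\big]+32\kappa\,\mathbf Ef(Y)$$
in the second. Letting $M\to\infty$ and then $\eta\to0$, along sequences, we obtain (a), and hence (b).

Now suppose that (c) fails. Stein (1969) showed that $L\log L$ is necessary for the integrability of the Hardy–Littlewood maximal function. We reproduce this effect using only the scales available in $\mathcal K_n$.

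Put $p_l=Q((2^l,2^{l+1}])$ for $l\ge1$. After a change of sign if necessary,
$$\sum_l2^lp_l<\infty,\qquad\sum_ll\,2^lp_l=\infty .$$
Choose $M$ with $Q([-M,M])\ge1/2$. Then choose $l_0\ge1$ with $2^{l_0}\ge M$ and $\sum_{l\ge l_0}2^lp_l\le1/2$. From now on we consider only $l\ge l_0$ with $p_l>0$.

Let $X$ be uniform on the segment $[0,1]$ of a coordinate axis. Take disjoint intervals $I_l\subset[0,1]$ of lengths $|I_l|=2^lp_l$. We shall choose sets $E_l\subset I_l$ of measure $p_l$. Given these sets, define the conditional law of $Y$ as follows:

- for $X\in E_l$, it is $Q$ conditioned on $(2^l,2^{l+1}]$;
- for $X\in I_l\setminus E_l$, it is $Q$ conditioned on $[-M,M]$;
- elsewhere, it is the unused part of $Q$, normalized.

This is possible because $\sum_l|I_l|\le1/2\le Q([-M,M])$, and it gives $Y$ the law $Q$.

Split the indices into finite blocks $\Lambda_1,\Lambda_2,\dots$ with $\sum_{l\in\Lambda_j}l|I_l|\ge j$. Fix $j$, and let $\ell=\max\Lambda_j$. The elements of $\mathcal K_n$ in an interval $[k,tk]$ contribute at most $1+\log t$ to $L_n$. As $L_n$ is unbounded, along some subsequence of $n$ we can pick $k_0>k_1>\dots>k_\ell$ in $\mathcal K_n$ such that all ratios $k_{s-1}/k_s$ tend to infinity. The limits below are taken along this subsequence.

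Put $e_0=0$. For $1\le s\le\ell$, choose an integer $e_s$ such that $2^{-e_s}$ is within a factor 2 of $\sqrt{k_{s-1}k_s}/n$. By (1), for $0\le s<\ell$,
$$k_s\to\infty,\qquad k_s/n=o(2^{-e_s}),\qquad2^{-e_{s+1}}=o(k_s/n). \tag{11}$$

For $l\in\Lambda_j$, describe each point of $I_l$ by the binary digits of its relative position in $I_l$. Let $E_l$ consist of the points with digit 1 in places $e_1,\dots,e_l$. For $0\le s<l$, let $D_{l,s}$ consist of those with digit 1 in places $e_1,\dots,e_s$ and digit 0 in place $e_{s+1}$. These sets are disjoint, and
$$|E_l|=p_l,\qquad|D_{l,s}|=2^{-s-1}|I_l| .$$

By (11), for all $x\in D_{l,s}$ outside a set of measure $o(1)$, the interval $[x-k_s/n,\,x+k_s/n]$ lies in a single dyadic subinterval of $I_l$ of order $e_s$. There $E_l$ is periodic, with period $o(k_s/n)$ and density $2^{s-l}$. By Chebyshev's inequality, the following hold with probability tending to one, uniformly in such $x$:

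- at least $k_s$ data points lie within distance $k_s/n$ of $x$;
- at most $k_s$ data points lie within distance $k_s/(4n)$ of $x$;
- at least $2^{s-l}k_s/4$ of the latter lie in $E_l$.

In that case all $k_s$ nearest neighbors of $x$ lie in $I_l$, and a fraction at least $2^{s-l-2}$ of them lie in $E_l$. Therefore
$$m_{n,k_s}(x,z)-m(x)\ge2^{s-2}-2M .$$

By Markov's inequality, with probability tending to one the three conditions hold on at least half of each $D_{l,s}$, outside the exceptional set. This event involves only $X_1,\dots,X_n$ and the sets built for the block $\Lambda_j$. Choose $n=n_j>n_{j-1}$ for which its probability is at least $1-2^{-j}$, and fix the corresponding sets $E_l$, $l\in\Lambda_j$.

Let $k_{n_j}(x)=k_s$ on $D_{l,s}$, and use the smallest candidate value in all other cases. On the event just described, the $L_1$ error of this rule at time $n_j$ is at least
$$\sum_{l\in\Lambda_j}\sum_{s<l}2^{s-2}\,2^{-s-2}|I_l|-2M\ge\frac j{16}-2M .$$
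By the Borel–Cantelli lemma it tends to infinity almost surely. So (b) fails, and the last assertion is proved too. □

REMARK 4 ($L_p$ errors). The dichotomy is peculiar to $L_1$. If $p>1$, then (1) and $\mathbf E|Y|^p<\infty$ imply $\int\Delta_n^p\,d\nu\to0$ almost surely. Indeed, integrating (9) against $p\lambda^{p-1}$ gives $\int D^pd\nu\le Cn^{-1}\sum_if(Y_i)^p$. By Jensen's inequality, the $p$th power of the remote part has integral at most $T_n(f^p)$. The truncation argument following (10) then applies in $L_p(\nu)$.

REMARK 5 (Data-dependent weights). Assume (1) and $\mathbf E|Y|\log^+|Y|<\infty$. Give the $j$th neighbor the weight $W_j$, where $1/a_n\ge W_1\ge\dots\ge W_{b_n}\ge0$, these weights sum to one, and all later weights vanish. The weights may be arbitrary measurable functions of the query and the data. The resulting estimate is strongly consistent in $L_1$.

To see this, write it as the mixture of the $m_{n,k}$ with coefficients $k(W_k-W_{k+1})$. Theorem 2 covers the range $\sqrt{a_n}\le k\le b_n$. The smaller $k$ have total coefficient at most $a_n^{-1/2}$. Finally, $\int\max_{k\le n}|m_{n,k}-m|\,d\nu$ is almost surely bounded, by (8) and Lemma 5(iii).

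## 4. Complete convergence

The last theorem determines when the error probabilities are summable at a given polynomial rate. Complete convergence is the case $p=2$. For bounded $L_n$, condition (c) below reads $\mathbf E|Y|^p<\infty$. This is the condition found for the sample mean by Hsu and Robbins (1947), Erdős (1949) and Baum and Katz (1965).

**THEOREM 3.** *Assume (1), let $p>1$, and let $Q$ be a law with finite mean. The following statements are equivalent.*

(a) *For every pair $(X,Y)$ in which $Y$ has law $Q$,*
$$\sum_nn^{p-2}\,\mathbf P\{J_n^*>\varepsilon\}<\infty\quad\text{for all }\varepsilon>0 .$$

(b) *These series converge for at least one such pair in which $X$ and $Y$ are independent.*

(c) *$\sum_nn^{p-1}\,Q\{y:|y|>\varepsilon n/L_n\}<\infty$ for all $\varepsilon>0$.*

For example, let $\mathcal K_n$ consist of all integers between $n^\alpha$ and $n^\beta$, where $0<\alpha<\beta<1$. Then complete convergence is universal exactly when $\mathbf E(Y\log^+|Y|)^2<\infty$.

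PROOF. Assume (c). Since $L_n\ge1$, we have $\mathbf E|Y|^p<\infty$. Call a sequence of events *negligible* if their probabilities, multiplied by $n^{p-2}$, are summable. Probabilities of order $n^{-p}$ qualify. We use the elementary Chernoff bound
$$\mathbf P\Big\{\sum_i\xi_i>2\sum_i\mathbf E\xi_i+t\Big\}\le e^{-t/b} \tag{12}$$
for independent $\xi_i\in[0,b]$. It follows from $e^y\le1+2y$ on $[0,1]$.

Fix $\varepsilon>0$, and put $\varphi(t)=t\log^+(2t/\varepsilon)$. In (10), take $M$ so large that $\mathbf Ef(Y)\le\varepsilon$ and $\mathbf E\varphi(f(Y))\le\varepsilon$. The events $\{J_{n,M}^*>\varepsilon\}$ are negligible by Theorem 1. Choose $\gamma$ with
$$\max\{1/4,\ 1/p,\ 1-(p-1)/4\}<\gamma<1,$$
and put $\beta=(1-\gamma)/3$. Following Erdős, we split the responses by size. Write $f=f_1+f_2+f_3$, where the three terms are the restrictions of $f$ to $\{f\le n^{1/4}\}$, $\{n^{1/4}<f\le n^\gamma\}$ and $\{f>n^\gamma\}$.

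*Small values.* By (12), $n^{-1}\sum_i\varphi(f_1(Y_i))\le3\varepsilon$ outside negligible events. Lemma 5(ii), with $q=4p$ and $N=\lfloor n/2\rfloor$, shows that $T_n(f_1)\le(32\kappa+1)\varepsilon$ except with probability $O(n^{-p})$. So (8), with $\eta=\varepsilon$, gives $A_n(f_1)\le(80\kappa+2)\varepsilon$ outside negligible events.

*Intermediate values.* We have
$$n\,\mathbf Ef_2(Y)\le n^{1-(p-1)/4}\,\mathbf E|Y|^p=O(n^\gamma).$$
By (12), $\sum_if_2(Y_i)\le2n^{\gamma+\beta}$ outside negligible events. By Lemma 5(i) with $q$ large, the events $\{\max_ih_{ni}>n^{\beta-1}\}$ are also negligible. As $L_n\le1+\log n$, (7) gives $A_n(f_2)=O(n^{\gamma+2\beta-1})=O(n^{-\beta})$ outside these events.

*Large values.* The probability that at least $\ell$ of $|Y_1|,\dots,|Y_n|$ exceed $n^\gamma$ is at most $(n^{1-p\gamma}\mathbf E|Y|^p)^\ell$. This is $O(n^{-p})$ for an $\ell$ that depends only on $p$ and $\gamma$. By (7) and Lemma 5(i) with $q=2p$,
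$$\mathbf P\Big\{\max_{i\le n}c_{ni}|Y_i|>2\varepsilon\Big\}\le n\,\mathbf P\Big\{|Y|>\frac{\varepsilon n}{8\kappa L_n}\Big\}+n\,\mathbf E\min\Big\{1,\ C\Big(\frac{|Y|}{\varepsilon n}\Big)^{2p}\Big\}.$$
These events are negligible, by (c) and because $\sum_nn^{p-1}\min\{1,(t/n)^{2p}\}$ is at most a constant multiple of $t^p$. Hence $A_n(f_3)\le2\ell\varepsilon$ outside negligible events.

By (10), $J_n^*\le C'\varepsilon$ outside negligible events, with $C'$ independent of $\varepsilon$. This proves (a), which contains (b).

Finally, assume (b). Let $Y_1',Y_2',\dots$ be i.i.d. with law $Q$ and independent of everything else, and put $\xi_i=Y_i-Y_i'$. Then $A_n(\xi_1,\dots,\xi_n)$ is at most the sum of two variables distributed as $J_n^*$.

Lévy's inequality states that, for independent symmetric vectors, the largest of their seminorms exceeds $t$ with at most twice the probability that the seminorm of their sum does [Ledoux and Talagrand (1991), Proposition 2.3]. Applying it conditionally on the $U_i$, we get
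$$\mathbf P\Big\{\max_{i\le n}c_{ni}|\xi_i|>t\Big\}\le4\,\mathbf P\{J_n^*>t/2\}. \tag{13}$$

By (7) and Lemma 5(i), $\mathbf E\sum_ic_{ni}^2\le C_1L_n^2/n$, where $C_1$ depends only on $d$. So $\sum_ic_{ni}^2\le2C_1L_n^2/n$ with probability at least $1/2$. Those $c_{ni}$ that are at least $L_n/(2n)$ sum to at least $L_n/2$. By the Cauchy–Schwarz inequality, on this event there are at least $n/(8C_1)$ of them.

The $\xi_i$ are independent of the $c_{ni}$. Hence the left-hand side of (13) is at least
$$\frac12\Big(1-\exp\Big[-\frac n{8C_1}\,\mathbf P\{|\xi_1|>2tn/L_n\}\Big]\Big).$$
For large $s$ we have $\mathbf P\{|\xi_1|>s\}\ge\frac12\mathbf P\{|Y|>2s\}$. Since $n/L_n\to\infty$, (b) implies
$$\sum_nn^{p-2}\min\big(1,\ n\,\mathbf P\{|Y|>\varepsilon n/L_n\}\big)<\infty\quad\text{for all }\varepsilon>0. \tag{14}$$

Take $\varepsilon=1$, use $L_n\ge1$, and sum over $N\le n<2N$. This shows that
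$$N^{p-1}\min\big(1,\ N\,\mathbf P\{|Y|>2N\}\big)\to0,$$
so $\mathbf P\{|Y|>s\}=o(s^{-p})$. As $L_n\le1+\log n$, the second entry of the minimum in (14) tends to zero for every $\varepsilon$. Thus (14) gives (c). □
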